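# A short proof of convergence of the Newton iteration for differentiable set-valued maps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized equations; Newton iteration; $H$-differentiability; Positively homogeneous mappings

**Abstract.** Gaydu and Geoffroy proved that a Newton iteration for $f(x)+F(x)\ni0$ in Banach spaces, with $F$ replaced by a positively homogeneous approximation $H$, admits Q-linearly convergent sequences from all starting points near a solution $\bar x$. We prove their theorem from the definitions, using one dilation and one geometric series. The argument gives Q-superlinear convergence under weaker hypotheses: $\nabla f$ is continuous at $\bar x$, $F$ is strictly $H$-differentiable there, $H$ has locally closed graph at the origin, and $H^{-1}$ is pseudo-Lipschitz around the origin with a constant $\kappa$ satisfying $\kappa\|\nabla f(\bar x)\|<1$. We also show that, under the interiority and convexity hypotheses of their quadratic convergence theorem, $\bar x$ itself is an admissible first iterate.

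## 1. Introduction

In 1979, Josephy [12] extended Newton's method to variational inequalities. These are instances of the generalized equation

$$f(x)+F(x)\ni0,\tag{1}$$

where $f:X\to Y$ is a function, $F:X\rightrightarrows Y$ is a set-valued mapping, and $X$, $Y$ are real Banach spaces. His iteration linearizes only $f$:

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\ni0.\tag{2}$$

Its local convergence was studied by Bonnans [2] for variational inequalities and by Dontchev [6] for (1). Methods that approximate a set-valued mapping by graphical derivatives are due to Azé and Chou [1] and to Dias and Smirnov [4].

In 2013, Gaydu and Geoffroy [8] approximated both terms of (1), using the following notion.

**Strict $H$-differentiability** (*Pang* [15]). *Given a positively homogeneous mapping $H:X\rightrightarrows Y$, one calls $F$ strictly $H$-differentiable at $\bar x$ if each $\delta>0$ admits a neighborhood of $\bar x$ in which all points $x,x'$ satisfy*

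$$F(x')\subset F(x)+H(x'-x)+\delta\|x'-x\|\mathbb B.\tag{3}$$

Their iteration is

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_n)+H(x_{n+1}-x_n)\ni0,\tag{4}$$

and their main result is the following (the terminology is recalled in Section 2).

**Linear convergence** (*Gaydu and Geoffroy* [8, Theorem 3.3]). *Let $\bar x$ solve (1), let $f$ be Fréchet differentiable on a neighborhood $\Omega$ of $\bar x$, and let $F$ be strictly $H$-differentiable at $\bar x$. Suppose that:*

- (i) *on $\Omega$, $\nabla f$ is Lipschitz with constant $\bar\kappa$ and bounded in norm by $\hat\kappa$;*
- (ii) *$H^{-1}$ has locally closed graph at $(0,0)$ and is pseudo-Lipschitz around $(0,0)$ with constant $\kappa>0$, and $|H|^+<\infty$;*
- (iii) *$\kappa\max\{\bar\kappa,\hat\kappa\}<1/2$.*

*Then, for some $r>0$, every $x_0\in\mathbb B_r(\bar x)$ starts a sequence in $\mathbb B_r(\bar x)$ that satisfies (4) and converges Q-linearly to $\bar x$.*

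The proof in [8] applies the local set-valued fixed point theorem of Dontchev and Hager [7] at each step. Much of it is spent checking that auxiliary points stay in the neighborhoods where (ii) applies.

These checks can be removed altogether. The graph of $H$ is a cone, so the local properties in (ii) hold globally. A geometric series then corrects *any* approximate solution of a Newton subproblem to an exact one, moving it by at most a constant times its residual. We apply this to $\bar x$, whose residual in the subproblem at $x_n$ is $o(\|x_n-\bar x\|)$.

The resulting proof invokes no fixed point theorem, perturbation theorem or variational principle. It also yields a Q-superlinear rate, does not use $|H|^+<\infty$, and replaces (i) and (iii) by continuity of $\nabla f$ at $\bar x$ and $\kappa\|\nabla f(\bar x)\|<1$. The dilation and the series are classical devices, credited in Section 5. What we contribute is the reduction of the theorem to them.

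Section 2 recalls the definitions, and Section 3 contains the whole proof. Section 4 treats the quadratic convergence theorem of [8], and Section 5 compares the argument with earlier work.

**Notation.** We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$, $\mathbb B$ for the closed unit ball, and $d(y,C)=\inf_{c\in C}\|y-c\|$, with $d(y,\emptyset)=\infty$. For $H:X\rightrightarrows Y$ we put $\operatorname{gph}H=\{(u,y)\mid y\in H(u)\}$ and $H^{-1}(y)=\{u\mid y\in H(u)\}$.

## 2. Background material

**Definition 2.1.** A mapping $H:X\rightrightarrows Y$ is *positively homogeneous* if $0\in H(0)$ and $H(tu)=tH(u)$ for all $u\in X$ and $t>0$. Its *outer norm* is $|H|^+=\sup\{\|y\|\mid y\in H(u),\ \|u\|\le1\}$.

**Definition 2.2.** The graph of $H$, or equivalently of $H^{-1}$, is *locally closed* at $(0,0)$ if $W\cap\operatorname{gph}H$ is closed for some neighborhood $W$ of $(0,0)$.

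**Definition 2.3.** The mapping $H^{-1}$ is *pseudo-Lipschitz* around $(0,0)$ with constant $\kappa>0$ if there are neighborhoods $U\subset X$ and $V\subset Y$ of the origins such that

$$H^{-1}(y)\cap U\subset H^{-1}(y')+\kappa\|y-y'\|\mathbb B\quad\text{for all }y,y'\in V.\tag{5}$$

This property is also commonly defined by $d(u,H^{-1}(y'))\le\kappa\|y-y'\|$ for $u\in H^{-1}(y)\cap U$ and $y,y'\in V$. That version implies (5) with any constant larger than $\kappa$. Our condition on $\kappa$ is a strict inequality, so either version may be used.

## 3. Local behavior of the iteration

We first show how to correct an approximate solution of $b\in Au+H(u)$.

**Lemma 3.1.** *Let $H:X\rightrightarrows Y$ be positively homogeneous with graph locally closed at $(0,0)$, and let $H^{-1}$ be pseudo-Lipschitz around $(0,0)$ with constant $\kappa$. Let $A:X\to Y$ be a bounded linear operator with $\kappa\|A\|\le\theta<1$. Then, for all $b\in Y$ and $(u_0,y_0)\in\operatorname{gph}H$, there is $u\in X$ such that*

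$$b\in Au+H(u)\quad\text{and}\quad\|u-u_0\|\le\frac{\kappa}{1-\theta}\,\|b-Au_0-y_0\|.\tag{6}$$

**Proof.** Both assumptions on $H$ hold globally. A convergent sequence in $\operatorname{gph}H$, multiplied by a small $t>0$, lies in the closed set $W\cap\operatorname{gph}H$, so $\operatorname{gph}H$ is closed. Likewise, let $v\in H^{-1}(y)$ and $y'\in Y$. For small $t>0$ we have $tv\in H^{-1}(ty)\cap U$ and $ty,ty'\in V$. Applying (5) and dividing by $t$ gives

$$H^{-1}(y)\subset H^{-1}(y')+\kappa\|y-y'\|\mathbb B\quad\text{for all }y,y'\in Y.$$

Starting from $(u_0,y_0)$, we can therefore choose successively

$$y_{k+1}=b-Au_k,\qquad u_{k+1}\in H^{-1}(y_{k+1}),\qquad\|u_{k+1}-u_k\|\le\kappa\|y_{k+1}-y_k\|.$$

For $k\ge1$ we have $y_{k+1}-y_k=-A(u_k-u_{k-1})$. Hence

$$\|u_{k+1}-u_k\|\le\theta^k\kappa\,\|b-Au_0-y_0\|\quad\text{for all }k\ge0.$$

Since $X$ is complete, $u_k$ converges to some $u$, and summing the series gives the estimate in (6). Finally, $(u_k,y_k)\to(u,b-Au)$, and this point belongs to the closed set $\operatorname{gph}H$. $\square$

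**Theorem 3.2.** *Let $\bar x$ solve (1), and let $F$ be strictly $H$-differentiable at $\bar x$. Suppose that:*

- (a) *$f$ is Fréchet differentiable near $\bar x$, and $\nabla f$ is continuous at $\bar x$;*
- (b) *$\operatorname{gph}H$ is locally closed at $(0,0)$, and $H^{-1}$ is pseudo-Lipschitz around $(0,0)$ with constant $\kappa$;*
- (c) *$\kappa\|\nabla f(\bar x)\|<1$.*

*Then for each $\gamma\in(0,1)$ there is $r>0$ such that every $x_0\in\mathbb B_r(\bar x)$ starts a sequence in $\mathbb B_r(\bar x)$ satisfying (4) and*

$$\|x_{n+1}-\bar x\|\le\gamma\|x_n-\bar x\|\quad\text{for all }n.$$

*This sequence converges Q-superlinearly, that is, $\|x_{n+1}-\bar x\|=o(\|x_n-\bar x\|)$.*

**Proof.** Fix $\theta$ with $\kappa\|\nabla f(\bar x)\|<\theta<1$. Consider $x\ne\bar x$ so close to $\bar x$ that $A:=\nabla f(x)$ satisfies $\kappa\|A\|\le\theta$, and put $u_0:=\bar x-x$. The residual of $\bar x$ in the Newton subproblem at $x$ is

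$$\begin{aligned}\rho(x)&:=d\big(0,\ f(x)+Au_0+F(x)+H(u_0)\big)\\&\ \le\|f(x)+\nabla f(\bar x)u_0-f(\bar x)\|+\|A-\nabla f(\bar x)\|\,\|u_0\|+d\big(-f(\bar x),\,F(x)+H(u_0)\big).\end{aligned}\tag{7}$$

As $x\to\bar x$, each of the three terms is $o(\|x-\bar x\|)$. For the first two this is (a). For the third it is (3) with $x'=\bar x$, because $-f(\bar x)\in F(\bar x)$.

For $x$ near $\bar x$, we may thus pick $z\in F(x)$ and $y_0\in H(u_0)$ with

$$\|f(x)+Au_0+z+y_0\|\le\rho(x)+\|x-\bar x\|^2.$$

Let $u$ be given by Lemma 3.1 with $b=-f(x)-z$, and set $N(x):=x+u$. Since $N(x)-\bar x=u-u_0$, the two assertions of (6) give

$$f(x)+\nabla f(x)(N(x)-x)+F(x)+H(N(x)-x)\ni0\tag{8}$$

and

$$\|N(x)-\bar x\|\le\frac{\kappa}{1-\theta}\big(\rho(x)+\|x-\bar x\|^2\big)=o(\|x-\bar x\|).\tag{9}$$

Set also $N(\bar x):=\bar x$, which satisfies (8) because $0\in H(0)$.

By (9), there is $r>0$ such that $N$ is defined on $\mathbb B_r(\bar x)$ and $\|N(x)-\bar x\|\le\gamma\|x-\bar x\|$ there. The sequence $x_{n+1}=N(x_n)$ stays in this ball and converges to $\bar x$. It satisfies (4) by (8), and its convergence is Q-superlinear by (9). $\square$

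The theorem of Gaydu and Geoffroy follows at once: (i) implies (a), (ii) implies (b), and (i) and (iii) give $\kappa\|\nabla f(\bar x)\|\le\kappa\hat\kappa<1/2$.

The next example is not needed for the proof. It shows that (c) is sharp and that completeness cannot be dispensed with.

**Example 3.3.** Let $X=Y$ be a normed space, $e$ a unit vector, and $T$ a bounded linear operator. Take

$$f(x)=Tx,\qquad F(x)=\{x+\|x\|^2e\},\qquad H(u)=\{u\},\qquad\bar x=0,\qquad\kappa=1.$$

The mapping $F$ is strictly $H$-differentiable at $0$, because $\big|\|x\|^2-\|x'\|^2\big|\le(\|x\|+\|x'\|)\|x-x'\|$. The iteration (4) becomes

$$(I+T)x_{n+1}=-\|x_n\|^2e.$$

If $X=\mathbb R$ and $T=-I$, no step is possible from any $x_0\ne0$. So (c) cannot be relaxed to $\kappa\|\nabla f(\bar x)\|\le1$.

Now let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, $e$ the first unit vector, and $T$ one quarter of the right shift. Conditions (i)–(iii) hold with $\bar\kappa=\hat\kappa=1/4$. The $j$th coordinate of $x_1$ would have to be $-(-1/4)^{j-1}\|x_0\|^2$ for every $j\ge1$, so again no step is possible from $x_0\ne0$. Thus every proof of the theorem must use completeness. Ours uses it only to sum the series in Lemma 3.1.

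## 4. Quadratic convergence of the iteration

In the setting of Theorem 3.2, suppose that $\nabla f$ is Lipschitz near $\bar x$ and that the last term of (7) is $O(\|x-\bar x\|^2)$. Then $\rho(x)=O(\|x-\bar x\|^2)$, and (9) gives Q-quadratic convergence.

Gaydu and Geoffroy [8, Theorem 4.3] obtain a Q-quadratically convergent sequence under other hypotheses. They assume (i), (ii), the variant of (iii) with $2/3$ in place of $1/2$, that $Y$ is a Hilbert space, and the conditions on $F$ and $H$ in the next theorem. Their result follows from a stronger one that needs no series.

**Theorem 4.1.** *Let $f$ satisfy (a), and let $F$ be strictly $H$-differentiable at $\bar x$. Suppose that $-f(\bar x)\in\operatorname{int}F(\bar x)$, that $F$ has closed convex values near $\bar x$, and that $H$ has compact convex values near $0$. Then, for every $x_0$ sufficiently close to $\bar x$, the sequence $x_0,\bar x,\bar x,\dots$ satisfies (4).*

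**Proof.** Choose $\varepsilon>0$ with $-f(\bar x)+2\varepsilon\mathbb B\subset F(\bar x)$, and put

$$p:=-f(x_0)-\nabla f(x_0)(\bar x-x_0),\qquad C:=F(x_0)+H(\bar x-x_0).$$

Let $x_0$ be close to $\bar x$. Then $C$ is closed and convex, being the sum of a closed convex set and a compact convex set. Also $\|p+f(\bar x)\|\le\varepsilon$ by (a), and $F(\bar x)\subset C+\varepsilon\mathbb B$ by (3). Hence $C\ne\emptyset$ and

$$p+\varepsilon\mathbb B\subset C+\varepsilon\mathbb B.$$

If $p\notin C$, the Hahn–Banach theorem provides a linear functional $\varphi$ of norm one with $\sup_C\varphi<\varphi(p)$. The inclusion gives $\varphi(p)+\varepsilon\le\sup_C\varphi+\varepsilon$, a contradiction. So $p\in C$, which is (4) with $x_1=\bar x$. The later steps are admissible because $\bar x$ solves (1) and $0\in H(0)$. $\square$

Like the results of [8], Theorems 3.2 and 4.1 assert the existence of a suitable Newton sequence. They do not say how to select it when the subproblems have several solutions.

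## 5. Concluding remarks

We close by identifying the closest earlier work and the borrowed ideas.

*The proof of Gaydu and Geoffroy.*

We share with [8] the starting point of freezing an element $z\in F(x_n)$, obtained from (3), and then solving an inclusion that involves only $H$ and $\nabla f(x_n)$. From there, [8] uses two preliminary lemmas, four conditions on a radius, an integral Taylor estimate, the bound $|H|^+<\infty$, and the local fixed point theorem of [7]. The hypotheses of that theorem are verified at the first step and again in an induction.

None of this is needed above. Lemma 3.1 holds for all data $(b,u_0,y_0)$, so its iterates need not be kept in any neighborhood. It also replaces the imported fixed point theorem, whose own proof is a successive approximation confined to a ball.

A generalization of the scheme to point-based approximations of $f$ was given by Gaydu and Silva [9]. We have not had access to its proof, so this comparison does not cover it. We know of no earlier simplified proof of [8, Theorem 3.3].

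*The classical ingredients.*

That regularity of a homogeneous mapping near the origin implies global regularity is recorded by Ioffe [11, Proposition 5.6]. The successive approximation in Lemma 3.1 is that of Graves [10] and Nadler [14], and the lemma is a special case of the Lyusternik–Graves–Milyutin perturbation principle [5, 11]. We claim no novelty for the lemma, and we proved it in full so that no part of the argument rests on a citation. The cancellation of $\varepsilon\mathbb B$ in Theorem 4.1 is Rådström's law [16], of which [8, Lemma 4.1] is a Hilbert space case.

*Newton methods that leave $F$ unchanged.*

Combining an approximation estimate with a regularity property is the usual way to analyze (2) and its variants; see Dontchev [6] and Klatte and Kummer [13]. Cibulka, Fabian and Kruger [3] replace a fixed point argument by a perturbation theorem in their study of an inexact scheme. In those analyses the subproblem contains $F$ itself, and its regularity is a local property. The subproblem in (4) is homogeneous in the step once $z$ is frozen, which is why the localization can be dropped here.

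## References

[1] D. Azé, C.C. Chou, On a Newton type iterative method for solving inclusions, Math. Oper. Res. 20 (1995) 790–800.

[2] J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29 (1994) 161–186.

[3] R. Cibulka, M. Fabian, A.Y. Kruger, On semiregularity of mappings, arXiv:1711.04420.

[4] S. Dias, G. Smirnov, On the Newton method for set-valued maps, Nonlinear Anal. 75 (2012) 1219–1230.

[5] A.V. Dmitruk, A.A. Milyutin, N.P. Osmolovskii, Lyusternik's theorem and the theory of extrema, Russian Math. Surveys 35 (6) (1980) 11–51.

[6] A.L. Dontchev, Local convergence of the Newton method for generalized equations, C. R. Acad. Sci. Paris Sér. I Math. 322 (1996) 327–331.

[7] A.L. Dontchev, W.W. Hager, An inverse mapping theorem for set-valued maps, Proc. Amer. Math. Soc. 121 (1994) 481–489.

[8] M. Gaydu, M.H. Geoffroy, A Newton iteration for differentiable set-valued maps, J. Math. Anal. Appl. 399 (2013) 213–224.

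[9] M. Gaydu, G.N. Silva, A general iterative procedure to solve generalized equations with differentiable multifunction, J. Optim. Theory Appl. 185 (2020) 207–222.

[10] L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950) 111–114.

[11] A.D. Ioffe, Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[12] N.H. Josephy, Newton's method for generalized equations, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin–Madison, 1979.

[13] D. Klatte, B. Kummer, Approximations and generalized Newton methods, Math. Program. 168 (2018) 673–716.

[14] S.B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. 30 (1969) 475–488.

[15] C.H.J. Pang, Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity, Math. Oper. Res. 36 (2011) 377–397.

[16] H. Rådström, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952) 165–169.
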